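\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\begin{frontmatter}

\title{Kronecker neural networks: A short proof of faster loss decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Jagtap, Shin, Kawaguchi and Karniadakis on Kronecker neural networks (KNNs): early in gradient flow, a two-layer KNN almost surely has a smaller loss than the feed-forward network with the same initialization. The original argument shows that a random matrix has full rank. Ours reads off one coefficient of a quadratic polynomial. It also applies to the Rowdy activation functions with any number of data points, which the original assumptions exclude. The companion theorem on global convergence is false as printed. We give a counterexample and derive a corrected version, valid for activations with bounded derivatives, from a single monotone quantity.
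\end{abstract}

\end{frontmatter}

\section{Introduction}
The activation function of a neural network can be trained together with its weights, and doing so often improves training \cite{agostinelli,laaf}. Jagtap et al.\ \cite{knn} unified many such methods in the Kronecker neural network (KNN), whose neurons apply
\begin{equation*}
  \phi_{\alpha,\omega}(z)=\sum_{k=1}^K\alpha_k\phi_k(\omega_k z)
\end{equation*}
with fixed functions $\phi_k$ and trainable $\alpha,\omega$. Their main theorem \cite[Theorem~3.3]{knn} compares a two-layer KNN with the feed-forward (FF) network that uses $\phi_1$ alone. It says that, almost surely, the KNN has strictly smaller loss on an initial time interval. A second theorem \cite[Theorem~3.4]{knn} asserts exponential convergence to zero loss.

The only earlier proof of the comparison that we know is the one in \cite{knn}. It computes the four blocks of the Jacobian, argues in a separate lemma that one random $K\times m$ block has full rank, and bounds the gradient through the least singular value of that block. We keep its starting point, which is to compare the slopes of the two losses at time zero, and remove the analysis of the random matrix. Our results are the following.
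\begin{itemize}
  \item We prove the comparison theorem from one observation: $\partial L/\partial\alpha_k$ is a polynomial in the output weights, and each of its linear coefficients involves only one neuron.
  \item The same proof covers the Rowdy activations used in the experiments of \cite{knn}. These violate the rank assumption of \cite{knn} as soon as there are three data points.
  \item We show that the convergence theorem fails as printed, and we prove a corrected version. That proof needs no concentration inequality and does not confine the parameters to a ball.
\end{itemize}

That a nonzero polynomial or analytic function vanishes only on a null set is classical, and it is a familiar tool for rank conditions in neural networks, see \cite{nguyenhein}. Global convergence is usually proved by keeping a Gram matrix nondegenerate near the initialization and showing, by induction or a first-exit argument, that the parameters stay there \cite{du,oymak,chatterjee}. Two ideas from this literature enter our convergence proof. As in Nguyen \cite{nguyen} and in \cite{knn}, we track only the features that multiply the linear parameters. Our monotone quantity is a relative of the potential of Oymak and Soltanolkotabi \cite{oymak}, which trades the residual against the distance travelled. We trade the residual directly against the squared least singular value.

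Section~2 fixes the notation and Section~3 states the theorems. Section~4 treats the Rowdy activations and the counterexample, and Section~5 is a summary. The theorems are proved in the appendices.

\section{Mathematical Setup}
Let $x_1,\dots,x_m\in\mathbb{R}^d$ be distinct inputs with labels $\bm y=(y_1,\dots,y_m)^T$. Write $\tilde x=[x;1]$ and $v_i=[w_i;b_i]\in\mathbb{R}^{d+1}$, and let $V=[v_1,\dots,v_N]$. The two networks of width $N$ are
\begin{equation*}
  u^{\mathrm{FF}}(x)=\sum_{i=1}^N c_i\,\phi_1(v_i^T\tilde x),
  \qquad
  u^{\mathcal K}(x)=\sum_{i=1}^N c_i\sum_{k=1}^K\alpha_k\phi_k(\omega_k v_i^T\tilde x),
\end{equation*}
with parameters $\Theta=(c,V)$ and $\Theta=(c,V,\alpha,\omega)$, respectively. Their losses $L^{\mathrm{FF}}$ and $L^{\mathcal K}$ are given by $L=\frac12\sum_{j}(u(x_j)-y_j)^2$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $\sigma_{\min}(M)=\min_{\|a\|=1}\|Ma\|$.

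\section{Gradient Flow Analysis}
Each network is trained by the gradient flow $\dot\Theta=-\nabla L(\Theta)$. For $C^1$ activations, a local solution exists by Peano's theorem. Along every solution, $L(t)=L(\Theta(t))$ satisfies
\begin{equation}\label{eq:energy}
  \dot L=-\|\nabla L\|^2=-\|\dot\Theta\|^2 .
\end{equation}
Our statements hold for every solution, so uniqueness is not needed. The assumptions below are those of \cite{knn}, except that we do not require the law of $c_i$ to be symmetric.

\begin{assumption}\label{as:init}
At time zero, $c_1,\dots,c_N,v_1,\dots,v_N$ are independent, each $c_i$ has a distribution without atoms, and $v_i\sim N(0,I_{d+1})$.
\end{assumption}

\begin{assumption}\label{as:act}
The functions $\phi_1,\dots,\phi_K$ are $C^1$, and the $K\times m$ matrix $[\phi_k(z_j)]$ has linearly independent columns whenever $z_1,\dots,z_m\in\mathbb{R}$ are distinct.
\end{assumption}

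The two networks start from the same $(c,V)$, and the KNN starts from
\begin{equation}\label{eq:init}
  \alpha(0)=(1,0,\dots,0),\qquad \omega(0)=(1,\dots,1).
\end{equation}
They therefore have the same initial loss $L(0)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:init} and~\ref{as:act} and the initialization \eqref{eq:init} hold. If $\bm y\neq0$, then almost surely there is $T>0$ such that
\begin{equation}\label{eq:main}
  L^{\mathcal K}(t)<L^{\mathrm{FF}}(t)\qquad\text{for all } t\in(0,T).
\end{equation}
If $\bm y=0$, such a $T$ exists for every initialization with $L(0)>0$.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

This is \cite[Theorem~3.3]{knn}. Distinct inputs and a nonzero initial residual are both used in the proof given there, although its statement does not list them. If $L(0)=0$, both losses stay at zero and \eqref{eq:main} is impossible. Repeated inputs are covered by a remark at the end of \ref{app:main}.

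We turn to global convergence. In this part, following \cite{knn}, only $V$ and $\alpha$ are trained, $\omega=(1,\dots,1)$, and the augmented inputs are normalized so that $\|\tilde x_j\|=1$. The choice of $c$ and $\alpha(0)$ above is replaced by
\begin{equation}\label{eq:scale}
  c_i=\pm\frac{\|\bm y\|}{KN\sqrt m},\qquad K\|\alpha(0)\|_\infty\le1 .
\end{equation}
Define $\bm\Psi\in\mathbb{R}^{K\times m}$ and $\lambda_0$ by
\begin{equation*}
  \bm\Psi_{kj}=\sum_{i=1}^N c_i\phi_k(v_i^T\tilde x_j),\qquad \lambda_0=\sigma_{\min}(\bm\Psi(0)).
\end{equation*}
Given a bound $B$ on the $|\phi_k|$ and $\delta\in(0,1)$, consider the following condition on a number $\lambda$:
\begin{equation}\label{eq:cond}
  \bigl(\lambda\sqrt K-2\|\bm y\|^2B\bigr)K\ge2(1+\delta)\|\bm y\|^2B^2 .
\end{equation}
Theorem~3.4 of \cite{knn} takes random signs in \eqref{eq:scale} and Gaussian $v_i$. It assumes Assumption~\ref{as:act}, the centering $\sum_k\alpha_k(0)\,\mathbb{E}_{z\sim N(0,1)}\phi_k(z)=0$, and \eqref{eq:cond} with $\lambda=\lambda_0$. It asserts that
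\begin{equation}\label{eq:printed}
  L^{\mathcal K}(t)\le L^{\mathcal K}(0)\,e^{-\lambda_0t/2}\qquad\text{for all }t\ge0
\end{equation}
with probability at least $1-\exp(-m\delta^2/(2\|X\|^2))$, where $\|X\|$ is the spectral norm of the matrix with rows $\tilde x_j^T$. Section~\ref{sec:counter} shows that this is false. We prove the following instead.

\begin{theorem}\label{thm:conv}
In the setting of \eqref{eq:scale}, let the $\phi_k$ be $C^1$ with $|\phi_k|\le B$ and $|\phi_k'|\le B$. For every choice of the signs and of $V(0)$, the flow exists for all $t\ge0$, and
\begin{equation}\label{eq:rate}
  L^{\mathcal K}(t)\le L^{\mathcal K}(0)\,e^{-2(\lambda_0^2-\varepsilon)t},
  \qquad
  \varepsilon=\frac{B\|\bm y\|^2(1+B/K)}{\sqrt{KN}} .
\end{equation}
In particular:
\begin{itemize}
  \item[(a)] if \eqref{eq:cond} holds with $\lambda=\lambda_0^2$, then $L^{\mathcal K}(t)\le L^{\mathcal K}(0)\,e^{-\lambda_0^2t}$ for all $t\ge0$;
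  \item[(b)] if \eqref{eq:cond} holds with $\lambda=\lambda_0$, and $\lambda_0\ge\frac14+\frac1{2\sqrt N}$, then \eqref{eq:printed} holds.
\end{itemize}
\end{theorem}
\begin{proof}
See \ref{app:conv}.
\end{proof}

The bound $|\phi_k'|\le B$ is absent from the statement in \cite{knn}, but it is used in the proofs of Lemmas~B.1 and~B.3 there. We make no claim without it. Given this bound, part~(a) shows that the printed theorem becomes true when $\lambda_0$ is replaced throughout by $\lambda_0^2$, the least eigenvalue of $\bm\Psi(0)^T\bm\Psi(0)$. It then holds deterministically, without the centering, and with twice the rate.

\section{Analytical Examples}

\subsection{Rowdy activation functions}
The Rowdy network of \cite{knn} takes a standard activation for $\phi_1$. For $k\ge2$ it takes $\phi_k(z)=n\sin((k-1)nz)$ or $n\cos((k-1)nz)$, with a fixed $n\ge1$. At the points $z_j=2\pi j/n$, every row of $[\phi_k(z_j)]$ after the first is constant. The rank is then at most two, so Assumption~\ref{as:act} fails for $m\ge3$.

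Our proof uses the rank condition only to ensure that, almost surely,
\begin{equation}\label{eq:witness}
  \sum_{j=1}^m y_j\,\phi_k(v_1^T\tilde x_j)\neq0\quad\text{for some }k .
\end{equation}
A single sinusoid suffices for this.

\begin{corollary}
In Theorem~\ref{thm:main}, Assumption~\ref{as:act} may be replaced by the assumption that the $\phi_k$ are Rowdy activations with $\phi_1\in C^1$ and $K\ge2$. The number $m$ of data points is arbitrary.
\end{corollary}
\begin{proof}
Let $\bm y\ne0$ and $F(w)=\sum_jy_je^{\mathrm{i}nw^Tx_j}$. Write $w_1=s\theta$ with $s=\|w_1\|$. The radius $s$ has a density and is independent of the direction $\theta$. Almost surely the numbers $\theta^Tx_j$ are distinct. Exponentials with distinct frequencies are linearly independent, so $s\mapsto F(s\theta)$ is then a nonzero entire function and has at most countably many zeros. Thus $F(w_1)\ne0$ almost surely. For $k=2$, the sum in \eqref{eq:witness} is the imaginary or real part of $ne^{\mathrm{i}nb_1}F(w_1)$, which then vanishes for only countably many $b_1$.
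\end{proof}

For $\bm y\neq0$ the argument uses only the derivative in $\alpha_2$, so $\alpha_1$ may be frozen, as in the experiments of \cite{knn}. It also allows $\phi_1=\mathrm{ReLU}$: almost surely no $v_i^T\tilde x_j$ vanishes, and both losses are then smooth near the initialization.

\subsection{A counterexample to the printed convergence rate}\label{sec:counter}
Fix $\lambda\in(0,\frac14)$ and take
\begin{equation*}
  m=N=K=1,\qquad y_1=\tfrac12-2\lambda,\qquad \phi_1\equiv B=\lambda/y_1,\qquad \alpha(0)=0 .
\end{equation*}
For instance, $\lambda=\frac16$ gives $y_1=\frac16$ and $B=1$. Assumption~\ref{as:act}, the centering and the derivative bound all hold. We have $c_1=\pm y_1$, so $\bm\Psi=\pm\lambda$ and $\lambda_0=\lambda$. Condition \eqref{eq:cond} reads $4\lambda^2\ge2(1+\delta)\lambda^2$, which holds for every $\delta\in(0,1)$. The loss is $\frac12(\pm\lambda\alpha-y_1)^2$, and hence
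\begin{equation*}
  L^{\mathcal K}(t)=L^{\mathcal K}(0)\,e^{-2\lambda^2t}>L^{\mathcal K}(0)\,e^{-\lambda t/2}\qquad\text{for all }t>0 .
\end{equation*}
Thus \eqref{eq:printed} fails for both signs and for every $v_1$.

The failure is not special to constant activations. Multiplying $\bm y$, and with it $c$, by $s>0$ multiplies $\lambda_0$ by $s$ and the initial rate $-\dot L(0)/L(0)$ by $s^2$. So any instance with $\lambda_0>0$ and $L(0)>0$ satisfies \eqref{eq:cond} with $\lambda=\lambda_0$, and violates \eqref{eq:printed}, once $s$ is small enough.

\subsection{Scope of the corrected condition}
Let $\bm y\ne0$. The hypothesis of Theorem~\ref{thm:conv}(a) can be met for every $m$. Take $N=1$ and fix $v_1$ so that the $v_1^T\tilde x_j$ are distinct. Let $K$ be a multiple of $m$, and list each function $K\tanh^p$, $0\le p<m$, exactly $K/m$ times. Then $B=Km$ is admissible, and $\lambda_0^2=K\mu^2\|\bm y\|^2/m^2$, where $\mu>0$ is the least singular value of the Vandermonde matrix $[\tanh^p(v_1^T\tilde x_j)]$. Condition \eqref{eq:cond} asks only for $\lambda$ of order $\sqrt K$, so it holds for large $K$.

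The hypothesis is nevertheless restrictive. Since $\lambda_0^2\le\|\bm\Psi(0)\|_F^2/m\le B^2\|\bm y\|^2/(Km)$, it forces $B\ge2m\sqrt K$. We therefore do not recover the count $K=\mathcal O(m)$ for $B=1$ that \cite{knn} draws from its printed theorem.

\section{Summary}
A KNN initially improves on the matching FF network as soon as one derivative $\partial L/\partial\alpha_k$ is nonzero, and one neuron is enough to show that this happens almost surely. This proves the main theorem of \cite{knn} and extends it to Rowdy networks. The convergence theorem of \cite{knn} needs a correction. Its corrected form follows from the fact that the squared least singular value of the feature matrix can fall by at most a fixed multiple of the fall in the residual norm.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
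With $(\alpha,\omega)$ held at the values \eqref{eq:init}, $L^{\mathcal K}$ and $L^{\mathrm{FF}}$ are the same function of $(c,V)$. Their $(c,V)$-gradients therefore agree at $t=0$. By \eqref{eq:energy}, the difference $D(t)=L^{\mathrm{FF}}(t)-L^{\mathcal K}(t)$ satisfies $D(0)=0$ and $\dot D(0)\ge g_k^2$ for every $k$, where
\begin{equation*}
  g_k=\frac{\partial L^{\mathcal K}}{\partial\alpha_k}\bigg|_{t=0}
  =\sum_{j=1}^m\Bigl(\sum_{i=1}^N c_i\phi_1(v_i^T\tilde x_j)-y_j\Bigr)\Bigl(\sum_{i=1}^N c_i\phi_k(v_i^T\tilde x_j)\Bigr).
\end{equation*}
It suffices to find one $k$ with $g_k\ne0$. If $\bm y=0$, then $g_1=2L(0)$, which settles that case.

Let $\bm y\neq0$. Almost surely the numbers $v_1^T\tilde x_1,\dots,v_1^T\tilde x_m$ are distinct, because their differences are nondegenerate Gaussians. Condition on such a $V$. By Assumption~\ref{as:act}, there is a $k$, depending only on $V$, with
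\begin{equation*}
  -\sum_{j=1}^m y_j\phi_k(v_1^T\tilde x_j)\ne0 .
\end{equation*}
This number is the coefficient of the monomial $c_1$ in $g_k$, viewed as a polynomial in $c_1,\dots,c_N$. Hence $g_k$ is a nonzero polynomial, and $g_k\ne0$ almost surely by Lemma~\ref{lem:poly}.
\end{proof}

\begin{lemma}\label{lem:poly}
A nonzero real polynomial, evaluated at independent random variables $c_1,\dots,c_N$ without atoms, is almost surely nonzero.
\end{lemma}
\begin{proof}
This standard fact follows by induction on $N$, the case $N=0$ being trivial. Expand in powers of $c_N$. By induction, some coefficient is almost surely nonzero. Given $c_1,\dots,c_{N-1}$, there are then finitely many roots, and $c_N$ almost surely avoids them.
\end{proof}

\noindent\emph{Remark.} The proof also handles repeated inputs. If the labels attached to some input have nonzero sum, the argument for $\bm y\ne0$ applies after collecting equal terms. Otherwise $\sum_jy_ju(x_j)=0$ for every function $u$. Then $L=\frac12\sum_ju(x_j)^2+\frac12\|\bm y\|^2$ and $g_1=\sum_ju^{\mathrm{FF}}(x_j)^2$. So $g_1$ vanishes only if both networks start at a global minimum, in which case \eqref{eq:main} is impossible.

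\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\begin{proof}
Write $L=L^{\mathcal K}$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\|\Theta(t)-\Theta(0)\|\le\sqrt{tL(0)}$, so every solution extends to all $t\ge0$. The residual is $r=\bm\Psi^T\alpha-\bm y$. Put
\begin{equation*}
  \rho=\|r\|=\sqrt{2L},\qquad \sigma=\sigma_{\min}(\bm\Psi),\qquad \ell=B\|c\|\sqrt{Km}=\frac{B\|\bm y\|}{\sqrt{KN}} .
\end{equation*}
At time zero, $|u^{\mathcal K}(x_j)|\le B\|c\|_1\|\alpha(0)\|_1\le B\|\bm y\|/(K\sqrt m)$. Hence $\rho(0)\le\|\bm y\|(1+B/K)$ and $\ell\rho(0)\le\varepsilon$.

Along the flow, $\dot\alpha=-\bm\Psi r$ and $|\dot{\bm\Psi}_{kj}|\le B\sum_i|c_i|\,\|\dot v_i\|\le B\|c\|\,\|\dot V\|_F$. Since $\sigma_{\min}$ is $1$-Lipschitz in the Frobenius norm, $\sigma$ is locally Lipschitz in $t$. For almost every $t$ we thus have
\begin{equation*}
  \|\dot\alpha\|\ge\sigma\rho,\qquad \ell\|\dot V\|_F\ge\|\dot{\bm\Psi}\|_F\ge|\dot\sigma| .
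\end{equation*}
Together with \eqref{eq:energy}, these give
\begin{equation*}
  -\ell\rho\dot\rho=\ell\bigl(\|\dot\alpha\|^2+\|\dot V\|_F^2\bigr)\ge2\ell\,\|\dot\alpha\|\,\|\dot V\|_F\ge2\rho\,\sigma|\dot\sigma|
\end{equation*}
as long as $\rho>0$. Dividing by $\rho$ shows that $\sigma^2-\ell\rho$ is nondecreasing. Therefore $\sigma^2\ge\lambda_0^2-\ell\rho(0)\ge\lambda_0^2-\varepsilon$, and
\begin{equation*}
  \dot L\le-\|\dot\alpha\|^2\le-2\sigma^2L\le-2(\lambda_0^2-\varepsilon)L .
\end{equation*}
Integration gives \eqref{eq:rate}. If $\rho$ reaches zero, it stays there by \eqref{eq:energy}, and \eqref{eq:rate} remains true.

Finally, \eqref{eq:cond} is equivalent to $\lambda\ge2B\|\bm y\|^2(1+(1+\delta)B/K)/\sqrt K$, which implies $2\varepsilon\le\lambda/\sqrt N$. In case~(a) this gives $2(\lambda_0^2-\varepsilon)\ge\lambda_0^2$. In case~(b) it gives $2(\lambda_0^2-\varepsilon)\ge\lambda_0(2\lambda_0-1/\sqrt N)\ge\lambda_0/2$.
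\end{proof}

\begin{thebibliography}{9}

\bibitem{agostinelli}
F.~Agostinelli, M.~Hoffman, P.~Sadowski, P.~Baldi,
Learning activation functions to improve deep neural networks,
arXiv:1412.6830 (2014).

\bibitem{laaf}
A.~D.~Jagtap, K.~Kawaguchi, G.~E.~Karniadakis,
Locally adaptive activation functions with slope recovery term for deep and physics-informed neural networks,
arXiv:1909.12228 (2019).

\bibitem{knn}
A.~D.~Jagtap, Y.~Shin, K.~Kawaguchi, G.~E.~Karniadakis,
Deep Kronecker neural networks: A general framework for neural networks with adaptive activation functions,
Neurocomputing, doi:10.1016/j.neucom.2021.10.036; arXiv:2105.09513 (2021).
Statements and numbering refer to the arXiv version.

\bibitem{nguyenhein}
Q.~Nguyen, M.~Hein,
The loss surface of deep and wide neural networks,
ICML (2017); arXiv:1704.08045.

\bibitem{du}
S.~S.~Du, X.~Zhai, B.~P\'oczos, A.~Singh,
Gradient descent provably optimizes over-parameterized neural networks,
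ICLR (2019).

\bibitem{oymak}
S.~Oymak, M.~Soltanolkotabi,
Overparameterized nonlinear learning: Gradient descent takes the shortest path?,
ICML (2019); arXiv:1812.10004.

\bibitem{chatterjee}
S.~Chatterjee,
Convergence of gradient descent for deep neural networks,
arXiv:2203.16462 (2022).

\bibitem{nguyen}
Q.~Nguyen,
On the proof of global convergence of gradient descent for deep ReLU networks with linear widths,
ICML (2021); arXiv:2101.09612.

\end{thebibliography}

\end{document}
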